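# A Square-Root Barrier for Resilience Bounds in Dynamic Routing with Correlated Sensing Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback routing favors links that look empty, and a link with a failed sensor may look empty. Xie and Jin bounded the resulting throughput, or resilience score, for logit routing over two parallel links whose sensors fail according to a finite Markov chain. Their bounds are easy to evaluate and use only the steady-state probabilities of the chain. We ask how accurate such bounds can be for $n$ parallel links with arbitrary capacities and arbitrarily correlated faults. We prove three results. (i) There are explicit lower and upper bounds of this kind whose ratio is $O(\sqrt{n\log n})$ for a fixed logit parameter, and $O(\sqrt n\log n)$ uniformly in that parameter. (ii) For every fixed logit parameter the order $\sqrt{n\log n}$ is optimal: reversing time in the fault chain can change the score from $1-o(1)$ to $O(1/\sqrt{n\log n})$. (iii) Even with all transition rates given, approximating the score within a factor $n^{1/2-\epsilon}$ is NP-hard. In (iii), the logit parameter is part of the input, numbers are written in binary, and different modes may have the same faulty sensors.

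## 1 Introduction

Route guidance in intelligent transportation systems depends on traffic sensors, which fail and recover repeatedly. A controller that reads a missing measurement as zero sends additional traffic to the affected link, however congested it is. An operator therefore needs to know how much demand the network can carry under such faults. It is also important to know which fault statistics must be collected to answer this question, and whether the answer can be computed from them.

Xie and Jin [1] introduced a model of this situation for two parallel links. They call the largest sustainable demand the *resilience score*, and they bound it by a necessary and a sufficient stability condition. Both conditions are easy to check, and both depend on the fault chain only through its steady-state probabilities. They propose larger networks as the next step. In this paper we take $n$ parallel links and determine how far the gap between two such conditions can be narrowed. Up to lower-order factors, the best possible ratio is $\sqrt n$.

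Related work has extended the model and its Lyapunov analysis. Tang and Jin [2] allow acyclic networks and arbitrary finite sets of disruption modes. They give a sufficient condition in terms of steady-state probabilities and a costlier one that uses transition rates. Stability conditions are also known for parallel links with random capacities [3], non-compliant drivers [4], and routing failures [5]. To our knowledge, these works do not determine the worst-case accuracy of such conditions as the network grows. On the negative side, stability is undecidable for multiclass queueing networks with buffer priorities [6], and growth rates of switched linear systems are hard to approximate [7]. Those results use interconnection structure that is absent here, where there is one junction, one traffic class and a fixed monotone routing rule.

Our stability analysis tracks the flow that a link receives while its sensor is faulty. It combines the monotonicity of flow networks [8, 9] with rectangular invariant sets, as used in [1, 2]. One part of our sufficient condition is a fluid analogue of known conditions for shortest-queue routing with dedicated traffic [5, 10]. The new step is a comparison of two invariant sets, which places the necessary and sufficient conditions within about $\sqrt n$ of each other.

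We then give two constructions. In the first, the same faults occur for the same durations in opposite orders, and the two scores differ by the largest possible order of magnitude. In the second, the fault chain tries random truth assignments of a formula, and a group of slowly draining links remembers whether one of them succeeded. Encoding assignments as switching sequences is an idea from [7]. The difficulty here is to make an exponentially rare event change the long-run throughput by a polynomial factor.

Our contributions are (i) explicit bounds with a guaranteed ratio, (ii) a matching lower bound, for each fixed logit parameter, on every method based on steady-state probabilities, and (iii) a lower bound with the same exponent on polynomial-time methods for the general model, unless P = NP. Section 2 defines the model. Section 3 derives the stability conditions. Section 4 presents the constructions, and Section 5 discusses their limits. Three lemmas are proved in the Appendices.

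## 2 Dynamic flow model with sensing faults on $n$ links

There are $n\ge2$ parallel links with capacities $F_k>0$, where $\sum_kF_k=1$. Link $k$ has density $X_k(t)$ and flow function
$$f_k(x_k)=F_k(1-e^{-x_k}).$$
The source has a constant demand $\eta\ge0$.

The mode $S(t)$ is an irreducible continuous-time Markov chain on a finite set $\mathcal S$, with steady-state probabilities $p_s$. Each mode $s$ has a *fault set* $A_s$ of links whose densities are read as zero. As in [2], different modes may have the same fault set. The model of [1] has $n=2$ and one mode for each of the four fault sets.

Routing follows the logit rule with parameter $\beta>0$. The *weight* of link $k$ is $w_k=1$ if $k\in A_{S(t)}$, and $w_k=e^{-\beta X_k}$ otherwise. The densities satisfy
$$\dot X_k=\rho\,w_k-f_k(X_k),\qquad \rho=\frac\eta W,\qquad W=\sum_jw_j. \tag{1}$$
Note that
$$\rho\ge\eta/n\ \text{ always},\qquad \rho\le\eta/|A_s|\ \text{ in a mode with }A_s\neq\emptyset. \tag{2}$$

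Write $|x|=\sum_kx_k$. Following [1], the network is *stable* if there is $Z<\infty$ such that, from every initial condition,
$$\limsup_{t\to\infty}\frac1t\int_0^t\mathrm E|X(u)|\,du\le Z. \tag{3}$$
The resilience score $\eta^*$ is the supremum of the stable demands.

**Lemma 1.** *(a) Along a fixed mode path, $X(t)$ is nondecreasing in $X(0)$ and in $\eta$. In particular, every demand below a stable demand is stable.*

*(b) If the left side of (3) is finite for one initial condition, then the network is stable.*

We call $J_k(t)=\rho(t)\mathbf 1\{k\in A_{S(t)}\}$ the *blind inflow* of link $k$. Stability requires $\eta\le1$ and, from every initial condition,
$$\liminf_{t\to\infty}\frac1t\int_0^t\mathrm EJ_k(u)\,du\le F_k\quad\text{for all }k, \tag{4}$$
since otherwise $\mathrm E|X(t)|$ grows linearly.

## 3 Stability analysis

Assume that some fault set is nonempty. With the convention $F_k/0=\infty$, define
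$$\pi_k=\sum_{s:\,k\in A_s}p_s,\qquad q_k=\sum_{s:\,k\in A_s}\frac{p_s}{|A_s|},\qquad r^*=\min_k\frac{F_k}{\pi_k},\qquad a=\min_k\frac{F_k}{q_k},$$
$$h(r)=r\sum_j\Big(1-\frac r{F_j}\Big)_+^{\beta},\qquad H=\max_{0\le r\le r^*}h(r),\qquad \kappa=1+\min\{\beta,\ln n\}.$$

**Theorem 1.** *Consider the network of Section 2.*

1. *Stability requires $\eta\le1$ and $\eta\le2a+\sqrt{e\kappa\,aH\,n\ln n}$.*
2. *The network is stable if $\eta<\underline\eta:=\min\{1,\max\{a,H\}\}$.*

*Consequently,*
$$\underline\eta\le\eta^*\le\big(2+\sqrt{e\kappa\,n\ln n}\big)\,\underline\eta. \tag{5}$$

These bounds can be evaluated efficiently. The function $h(r)/r$ is nonincreasing, $h(r)\le nr$, and $a\ge r^*$. Hence, to find $\underline\eta$ within an absolute constant factor, it suffices to evaluate $h(2^{-i}r^*)$ with additive error $r^*$ for $0\le i\le\lceil\log_2n\rceil$. For rational data this approximates $\eta^*$ within a factor $O(\sqrt n\log n)$ in polynomial time.

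For two links with equal capacities and equal fault probabilities, $q_1=q_2\le1/2$, so part 2 gives $\eta^*=1$. The variation shown in [1, Fig. 3] is therefore a feature of the lower bound plotted there. The score itself is constant in those scenarios.

### 3.1 Proof of necessary condition

Let $\eta>0$ be stable and put $r_0=\eta/n$. By (2) and (4), $r_0\le r^*$.

Let $y_j$ solve $f_j(y_j)=r_0e^{-\beta y_j}$, and put $v_j=e^{-\beta y_j}$ and $W_0=\sum_jv_j$. Since $\dot X_j\ge r_0e^{-\beta X_j}-f_j(X_j)$, the set $\{x\ge y\}$ is invariant. On this set, in a mode with $A_s\ne\emptyset$,
$$W\le|A_s|+W_0\le|A_s|(1+W_0).$$
Thus (4) gives $\eta q_k/(1+W_0)\le F_k$ for all $k$, that is,
$$\eta\le a(1+W_0). \tag{6}$$

We next bound $W_0$ in terms of $H$. Fix $u\in[1/n,1]$ and let $r=r_0u/\kappa\le r^*$. If $v_j\ge u$, then $r/F_j\le r_0v_j/(\kappa F_j)=(1-e^{-y_j})/\kappa$. By convexity of the exponential,
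$$1-\frac r{F_j}\ge1-\frac1\kappa+\frac{e^{-y_j}}\kappa\ge\max\Big\{1-\frac1\kappa,\ e^{-y_j/\kappa}\Big\}.$$
If $\kappa=1+\beta$, then $(1-1/\kappa)^\beta\ge1/e$. If $\kappa=1+\ln n$, then $e^{-\beta y_j/\kappa}\ge n^{-1/\kappa}\ge1/e$. In both cases link $j$ contributes at least $r/e$ to $h(r)$. Therefore
$$\#\{j:v_j\ge u\}\le\frac{e\kappa H}{r_0u},$$
and
$$W_0=\int_0^1\#\{j:v_j\ge u\}\,du\le1+\frac{e\kappa H\,n\ln n}{\eta}.$$
Together with (6), this gives $\eta^2\le2a\eta+e\kappa aHn\ln n$, which implies part 1. $\square$

### 3.2 Proof of sufficient condition

Call a process $\phi(t)\in[0,1]$ *regenerative* if its path is a concatenation of i.i.d. cycles whose positive lengths have finite second moment. Its *mean rate* is its expected integral over a cycle divided by the expected cycle length. Every $[0,1]$-valued function of $S(t)$ is regenerative.

**Lemma 2.** *Let $\eta<1$. Suppose that, from some initial condition, each $J_k$ is bounded above by a regenerative process $\phi_k$ with mean rate less than $F_k$. Then the network is stable.*

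If $\eta<\min\{1,a\}$, take $\phi_k=\eta/|A_{S(t)}|$ when $k\in A_{S(t)}$, and $\phi_k=0$ otherwise. This bounds $J_k$ by (2), and its mean rate is $\eta q_k<F_k$.

If $\eta<\min\{1,H\}$, choose $0<r<r^*$ with $\eta<h(r)$. Necessarily $r<1$. Consider the set
$$\mathcal M=\{x: f_j(x_j)\le r\ \text{ for all $j$ with }F_j>r\}.$$
On $\mathcal M$ we have $w_j\ge(1-r/F_j)_+^\beta$ for every $j$. Hence $W\ge h(r)/r$ and $\rho<r$. On a face $f_j(x_j)=r$ it follows that $\dot X_j\le\rho-r<0$, so $\mathcal M$ is invariant. Starting from $X(0)=0$, we may therefore take $\phi_k=r\mathbf 1\{k\in A_{S(t)}\}$, whose mean rate is $r\pi_k<F_k$. Lemma 2 proves part 2. $\square$

## 4 Resilience analysis

We show that (5) cannot be substantially improved, first by methods that use steady-state probabilities (Section 4.1) and then by efficient methods of any kind (Section 4.2).

Both constructions have the following form. Link 0 has a very small capacity, link 1 has almost all the capacity, and the remaining links are called *auxiliary*. There are two distinguished modes.

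- The *idle* mode has fault set $\{1\}$ and mean duration $T$.
- The *probe* mode has fault set $\{0\}$ and mean duration $1/(2\beta)$. Link 0 is faulty in no other mode.

An *excursion* is the period from a departure from the idle mode to the next return. Each excursion visits the probe mode exactly once. Let $\bar\tau$ be the mean length of an excursion, which does not depend on $T$.

Choose $\gamma>0$ and thresholds $\bar x_j$ such that
$$e^{-\beta\bar x_j}-f_j(\bar x_j)\le-\gamma\quad\text{for every auxiliary link }j. \tag{7}$$
Given $\delta>0$, complete the network by taking
$$T\ge\frac{\bar\tau}\gamma\Big(1+\frac{2\beta\bar\tau}\delta\Big),\qquad F_0=\frac\delta{\beta T},\qquad F_1=1-\sum_{k\ne1}F_k. \tag{8}$$
Since $\gamma<1$, we have $T\ge\bar\tau\ge1/(2\beta)$ and $F_0\le2\delta$.

Whether link 0 is overloaded depends on how attractive the other links look when its sensor fails. Let $\Omega=\sum_{j\ne0}e^{-\beta X_j}$ at the start of the probe. For an excursion that begins with densities $x$ under demand $\eta$, put
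$$\Psi_\eta(x)=\mathrm E\Big[\frac1{1+\Omega}\Big].$$

**Lemma 3.** *(a) If $\eta\le1$ and $\eta\Psi_\eta(0)>6\delta$, then $\eta^*\le\eta$.*

*(b) Suppose that $\Psi_\eta(x)\le\delta/2$ for all $\eta\le1$ and all $x$ that equal $\bar x$ on the auxiliary links. Then $\eta^*\ge F_1$.*

The estimates of $\Psi$ below are uniform in $F_0$ and $F_1$, so $T$ can be chosen last.

### 4.1 Impact of the order of faults

**Theorem 2.** *Fix $\beta>0$ and let $\alpha=\min\{1/2,\,1-2^{-1/\beta}\}$. For every sufficiently large $n$, there are $n$ links and a mode chain with $O(\log n)$ modes and pairwise distinct fault sets such that*
$$\eta^*\le\frac{102}{\sqrt{\alpha\,n\ln n}},$$
*while the same links under the time-reversed chain have $\eta^*=1-o(1)$.*

*Proof.* Put $\eta_0=102/\sqrt{\alpha n\ln n}$, $\delta=\eta_0/40$ and $b=\lfloor\log_2n\rfloor-2$. Divide the auxiliary links into groups $G_1,\dots,G_{b+1}$, with $|G_i|=2^i$ for $i\le b$ and $|G_{b+1}|=n-2^{b+1}\ge n/2$. Give each link of $G_i$ the capacity
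$$c_i=\frac{\eta_0}{4n_i},\qquad n_i=2+|G_1|+\dots+|G_i|.$$
Thus $c_i=2^{-i-3}\eta_0$ for $i\le b$, and $F_1=1-O(\eta_0\log n)=1-o(1)$.

Mode $P_i$ has fault set $G_i$, and a *drain* mode has fault set $G_{b+1}\cup\{1\}$. The chain moves around the cycle
$$\text{idle}\to P_{b+1}\to P_b\to\dots\to P_1\to\text{probe}\to\text{drain}\to\text{idle}.$$
Its time reversal traverses this cycle backwards, with the same holding-time distributions. Fix any $\bar x$ and $\gamma$ satisfying (7).

*Forward direction.* Let $\sigma_i$ be the duration of $P_i$, and put $\ell=(\ln n)/\beta$. Choose the means of $\sigma_1,\sigma_2,\dots$ successively, so large that with probability at least $1/2$,
$$c_i\sigma_i\ge\ell+\sigma_1+\dots+\sigma_{i-1}\quad\text{for all }i\le b+1. \tag{9}$$

Take the demand $\eta_0$ and assume (9). We claim that the links of $G_i$ have density at least $\ell$ from the end of $P_i$ until the probe begins. Suppose this holds for all larger indices. During $P_i$ those groups have total weight at most 1. So $W\le n_i+1\le2n_i$ and $\rho\ge2c_i$. Each density in $G_i$ therefore grows at rate at least $c_i$ during $P_i$. Afterwards it falls at rate at most 1, so (9) proves the claim by downward induction.

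It follows that $\Omega\le2$ on the event (9). Hence $\Psi_{\eta_0}(0)\ge1/6$. Since $\eta_0/6>6\delta$, Lemma 3(a) gives $\eta^*\le\eta_0$.

*Reverse direction.* An excursion now begins with the drain mode, followed at once by the probe. For any $\eta\le1$, (2) gives $\rho\le2/n$ during the drain.

Consider an index $i\le b$ with $nc_i\le2$, and let $\omega_i=\alpha nc_i/4\le1/4$. A link of $G_i$ with weight at most $\omega_i$ has inflow at most $\alpha c_i/2$ and outflow at least $c_i(1-2^{-1/\beta})\ge\alpha c_i$. Starting from $\bar x$, its weight thus reaches $\omega_i$ within time
$$t_0=2\max_j\bar x_j/(\alpha c_b),$$
and stays at least $\omega_i$ until the drain ends. The group then has weight at least $2^i\omega_i=\alpha n\eta_0/32$.

The condition $nc_i\le2$ reads $2^{i+4}\ge n\eta_0$. For large $n$ we have $n\eta_0\le\sqrt n$, so at least $\frac12\ln n$ indices qualify. If the drain lasts at least $t_0$, then
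$$\Omega\ge\frac{\alpha\eta_0\,n\ln n}{64}=\frac{102^2}{64\,\eta_0}\ge\frac4\delta.$$
Choose its mean duration so that it is shorter than $t_0$ with probability at most $\delta/4$. The hypothesis of Lemma 3(b) then holds, and $\eta^*\ge F_1$.

Finally, $\bar\tau$ is the same in both directions, so one choice in (8) serves both chains. $\square$

A chain and its reversal have the same steady-state probabilities. Any valid lower and upper bounds computed from the capacities, $\beta$, the fault sets and these probabilities must therefore have ratio at least a constant times $\sqrt{n\log n}$ on this example. This matches (5) for every fixed $\beta$, including the nominal value $\beta=1$ of [1].

Several other natural statistics do not help either. The two chains give each sensor the same fault frequency, the same distributions of up and down times, and the same autocorrelation. Their generators also have the same spectrum.

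### 4.2 Impact of rare fault sequences

Now suppose that the entire model is known. An instance lists the capacities, $\beta$, the modes, their fault sets and all transition rates. All numbers are rational and written in binary.

**Theorem 3.** *For every fixed $\epsilon\in(0,1/2)$, there is a polynomial-time map from CNF formulas to instances such that*

- *a satisfiable formula gives $\eta^*\le n^{-1/2+\epsilon}$;*
- *an unsatisfiable formula gives $\eta^*\ge1-\epsilon$.*

*The instances have $\beta\le n$ and at most $n$ modes, some of which share a fault set.*

The construction works as follows. The chain repeatedly draws an assignment and congests one group of links for each satisfied clause. Then all sensors work for a short time. If a clause is unsatisfied, its links absorb the demand. Otherwise the demand reaches a memory group $M$, which drains very slowly. After many trials the chain congests every clause group, and all sensors work once more. If $M$ is full, the demand now congests a smaller group $B$. The state of $B$ decides how much flow link 0 receives in the probe.

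*Proof.* By adding unused variables and repeating clauses, assume that the formula has $m$ variables and $m$ clauses, with $m$ sufficiently large. Fix an integer $d\ge1$ with $d/(2d+11)>1/2-\epsilon$, and put
$$g=m^d,\quad L=m^7,\quad\beta=gm^8,\quad V=gm^{10},\quad K=gV,\quad N=2^m,\quad\delta=\frac1{40g}.$$
Asymptotic notation refers to $m\to\infty$ with $d$ fixed. In particular, every fixed polynomial in $m$ is $N^{o(1)}$.

Call $z_j=\beta X_j$ the *level* of link $j$, and measure time in units of $g/\beta$. Redefining $\rho$ accordingly, (1) becomes
$$\dot z_j=\rho w_j-c_j\psi(z_j),\qquad\rho=\frac{g\eta}W,\qquad c_j=\frac{F_j}{m^8},\qquad\psi(z)=\beta(1-e^{-z/\beta}). \tag{10}$$
Here $\frac12\min\{z,\beta\}\le\psi(z)\le\min\{z,\beta\}$. Flows and durations below are in these units.

*Links.* The auxiliary links are as follows.

| Group | Number of links | $c_j$ |
|---|---|---|
| $B$ | $gm$ | $1/V$ |
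| $C_l$, for each clause $l$ | $K$ | $N^{-3}$ |
| $M$ | $K$ | $N^{-15}$ |

Then $n\sim m^{2d+11}$, so $g\ge n^{1/2-\epsilon}$. Group $B$ has total capacity $1/m$, and $F_1=1-O(1/m)$.

*Modes.* For each variable $i$ and value $v\in\{0,1\}$ there is a *choice* mode $(i,v)$. Its fault set consists of link 1 and all groups $C_l$ whose clause is satisfied by giving variable $i$ the value $v$. In the table, $(i,\cdot)$ means that $v$ is chosen uniformly at random.

| Mode | Fault set | Mean duration | Next mode |
|---|---|---|---|
| idle | $\{1\}$ | see below | $(1,\cdot)$ |
| $(i,v)$ | as above | $N$ | $(i+1,\cdot)$, or test if $i=m$ |
| test | $\emptyset$ | $V$ | rest |
| rest | $\{1\}$ | $N^{10}$ | seal with probability $N^{-2}$, otherwise $(1,\cdot)$ |
| seal | $\bigcup_lC_l$ | $N$ | read |
| read | $\emptyset$ | $V$ | drain 1 |
| drain $i$, for $i\le gm$ | $M$ | $V\lceil5\ln m\rceil/(gm)$ | drain $i+1$, or probe if $i=gm$ |
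| probe | $\{0\}$ | $1/(2g)$ | idle |

A *trial* consists of the $m$ choices, the test and the rest. The number of trials in an excursion is geometric with mean $N^2$, and the mean excursion length is $O(N^{12})$. Let $\Delta$ be the total time spent in drain modes. By Markov's and Chebyshev's inequalities, with probability $1-O(1/(gm))$,
$$\text{the excursion lasts at most }N^{14},\qquad 4V\ln m\le\Delta\le6V\ln m. \tag{11}$$

If $\eta\le1$ and some sensor is faulty, then $\rho\le g$. An auxiliary link with a working sensor then satisfies
$$\dot z_j\le ge^{-16m}-2c_j\le-c_j\qquad\text{whenever }z_j\ge16m. \tag{12}$$
In the original units, the same calculation gives (7) with $\bar x_j=16m/\beta$ and $\gamma=N^{-15}/g$, and $T=N^{40}$ satisfies (8). All data have $O(m)$ bits, so the instance is constructed in polynomial time.

We only need excursions in which the links of each group start at a common level. By symmetry they keep a common level, denoted $z_B$, $z_{C_l}$ or $z_M$.

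**Satisfiable formulas.** Take $\eta=1/g$, so that the total inflow in (10) is 1. Start from the empty network and assume (11). During the whole excursion, each link of $M$ discharges at most $\beta N^{-15}N^{14}<1$.

*Step 1: links in $U=B\cup\{0,1\}$ absorb little at low levels.* Fix a time interval of length $V$. Integrating the derivative of $\min\{z_j,2L\}$ shows that link $j$ receives a volume of at most $2L(1+c_jV)$ at times when $z_j<2L$. Since $c_0+c_1\le m^{-8}$, the sum of these volumes over $U$ is at most
$$2L\,(2gm+2+Vm^{-8})=O(V/m). \tag{13}$$

*Step 2: the memory fills.* Call a trial *successful* if its assignment satisfies the formula, each choice lasts between $N^{1/2}$ and $N^2$, and the test lasts between $V$ and $N^2$. Trials succeed independently, each with probability at least $1/(3N)$, and independently of their number. With probability $1-o(1)$ there are at least $N^{3/2}$ trials and, by Chebyshev's inequality, at least $N^{1/2}/4$ successes. Assume this.

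In a successful trial, each clause link receives at least $N^{1/2}/n$ during the choices. It discharges at most $(m+1)N^2\beta N^{-3}<1$ during the choices and the test. Hence all clause levels are at least $2L$ throughout the test.

Suppose that $z_M\le L$ at all times before the seal. In the first $V$ time units of a successful test, all sensors work and $W\ge e^{-L}$. Links at level at least $2L$ then receive at most $ne^{-L}V$ in total. By (13), $M$ receives at least $V/2$. Over all successes it receives at least $N^{1/2}V/8>K(L+1)$, which is a contradiction. So $z_M$ exceeds $L$ before the seal, and $z_M\ge L-1$ from then on.

*Step 3: group $B$ becomes congested.* With probability $1/e-o(1)$, the seal lasts between $N^{1/2}$ and $N^2$ and the read lasts between $V$ and $N^2$. Assume this as well. As in Step 2, all clause levels are at least $2L$ from the end of the seal until the probe.

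Suppose that $z_B\le L/2$ throughout the last $V$ time units of the read. Then $W\ge e^{-L/2}$, so links at level at least $L-1$ receive at most $ne^{1-L/2}V$ in this interval. All other inflow is bounded by (13). This is impossible, because the total inflow is $V$.

Thus $z_B>L/2$ at some moment at most $V+\Delta$ before the probe. Since $\dot z_B\ge-z_B/V$, at the start of the probe
$$z_B\ge\frac L2\,e^{-1}m^{-6}=\frac m{2e}.$$
All auxiliary levels are now at least $m/(2e)$, so $\Omega\le1+o(1)$.

The events assumed above hold together with probability at least $1/e-o(1)$. Therefore $\Psi_{1/g}(0)\ge1/(2e)-o(1)>1/6$, and Lemma 3(a) gives $\eta^*\le1/g$.

**Unsatisfiable formulas.** Take any $\eta\le1$. Start with all auxiliary levels equal to $16m$ and with $z_0,z_1$ arbitrary. In addition to (11), assume that

- there are at most $N^3$ trials;
- each choice lasts at most $N^{3/2}$;
- each test, and the read, lasts at most $4mV$;
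- each rest lasts at least $N^5$.

By Markov's inequality and a union bound, these four conditions fail with probability $O(1/N)$.

*Step 1: each trial begins with all clause levels at most $16m$.* This holds for the first trial. If it holds for a given trial, the clause levels after its test are at most $16m+g(mN^{3/2}+4mV)\le N^2$. By (12), a rest of length at least $N^5$ brings them back to at most $16m$.

*Step 2: the memory stays low.* Each trial leaves some clause $l$ unsatisfied. The sensors of $C_l$ work during all the choices, so (12) gives $z_{C_l}\le16m$ when the test begins. By symmetry, each link of $C_l$ has inflow at most $g/K=1/V$. Hence $z_{C_l}\le20m$ during the test, and $\rho\le ge^{20m}$. In all other modes before the read, $\rho\le g$.

For a link with a working sensor, (10) implies
$$\frac d{dt}e^{z_j}\le\rho. \tag{14}$$
The sensors of $M$ work until the drain. So, when the read begins,
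$$e^{z_M}\le e^{16m}+N^{14}ge^{20m}\le e^{30m},$$
where we used $14\ln2<10$.

*Step 3: group $B$ recovers.* Each link of $M$ also has inflow at most $1/V$, so $z_M\le34m$ during the read. Thus $\rho\le ge^{34m}$ at all times before the drain. Applying (14) to $B$ gives $z_B\le44m$ when the drain begins.

During the drain, $\rho\le g/K=1/V$. Therefore $\dot z_B\le(1-z_B/2)/V$ as long as $z_B\le\beta$. Since $44m<\beta$, this holds throughout the drain, and at its end
$$z_B\le2+44m\,e^{-\Delta/(2V)}\le2+44/m\le3.$$

Hence $\Omega\ge e^{-3}gm$, except with probability $O(1/(gm))$. It follows that $\Psi_\eta=O(1/(gm))$, which is at most $\delta/2$ for large $m$. Lemma 3(b) gives $\eta^*\ge F_1\ge1-\epsilon$. $\square$

The high score occurs for *unsatisfiable* formulas. The theorem therefore limits proofs of stability as well as algorithms.

**Corollary.** *Fix $\epsilon\in(0,1/2)$ and consider the instances of this subsection.*

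*(a) Unless P = NP, no polynomial-time algorithm always returns a number $\hat\eta$ with $\hat\eta\le\eta^*\le n^{1/2-\epsilon}\hat\eta$.*

*(b) Unless NP = coNP, no sound system of polynomial-size, polynomial-time checkable certificates proves stability at every rational demand $\eta\le\eta^*/n^{1/2-\epsilon}$.*

*Proof.* Use the construction with $\epsilon/2$. For large $m$, the estimate in (a) separates the two cases. For (b), the demand $2/g$ is unstable if the formula is satisfiable, and is at most $\eta^*/n^{1/2-\epsilon}$ otherwise. A certificate for this demand would certify unsatisfiability. $\square$

Part (b) covers any family of Lyapunov functions with polynomial-size descriptions and efficiently checkable drift conditions, however the functions are found.

## 5 Concluding remarks

For $n$ parallel links and fixed $\beta$, the best worst-case ratio between resilience bounds based on steady-state probabilities is $\Theta(\sqrt{n\log n})$. For polynomial-time methods in the general model it is $n^{1/2+o(1)}$, unless P = NP. The explicit conditions of Theorem 1 attain both.

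These are worst-case results for large $n$, and we have not optimized the constants. Both examples use strongly correlated faults, very unequal capacities and widely separated time scales. The reduction also uses a growing $\beta$, exponentially small capacities and rates, and modes with equal fault sets. We do not know whether comparable hardness holds for fixed $\beta$, for polynomially bounded data, or with one mode per fault set.

## Appendices

### Proof of Lemma 1

In each mode, the right side of (1) is nondecreasing in $\eta$ and in $X_j$ for $j\ne k$. Kamke's comparison theorem for cooperative systems [9], applied between mode changes, gives (a).

For (b), suppose that the left side of (3) is $Z<\infty$ from some initial condition with mode $s_0$. By (a), it is at most $Z$ for the solution $X^0$ started at $(s_0,0)$. Let $X$ start at $(s_0,x)$ and follow the same mode path. Then $X\ge X^0$, and $D=|X|-|X^0|$ satisfies
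$$\dot D=-\sum_k\big(f_k(X_k)-f_k(X^0_k)\big)\le0.$$
In particular $0\le D\le|x|$.

Fix $R>0$. Whenever $|X^0|\le R$, we have $\dot D\le-(\min_kF_k)e^{-R-|x|}D$. So the integral of $D$ over all such times has a finite deterministic bound. At other times $D\le|x||X^0|/R$. The left side of (3) for $X$ is thus at most $Z+|x|Z/R$. Letting $R\to\infty$ shows that it is at most $Z$.

For another initial mode, apply the strong Markov property at the hitting time $\sigma$ of $s_0$, which has finite moments of all orders. The time before $\sigma$ contributes nothing to the limit. After $\sigma$, the excess over a solution restarted from zero is at most $|x|+\eta\sigma$, which is integrable. The reverse Fatou lemma gives the same bound $Z$. $\square$

### Proof of Lemma 2

Choose $0<\zeta\le(1-\eta)/n$ such that $F_k-\zeta$ exceeds the mean rate of $\phi_k$ for every $k$. Define the fluid queues
$$R_k(t)=\max_{0\le u\le t}\int_u^t\big(\phi_k(v)-F_k+\zeta\big)\,dv.$$
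They satisfy $J_k-F_k+\zeta\le\dot R_k\le1$ almost everywhere.

We first check that $\mathrm E\int_0^tR_k=O(t)$. For cycle $i$ of $\phi_k$, let $\tau_i$ be its length, $\xi_i$ the integral of $\phi_k-F_k+\zeta$ over it, and $r_i$ the value of $R_k$ at its start. Then $\mathrm E\xi_i<0$, $|\xi_i|\le\tau_i$ and $r_{i+1}\le\max\{r_i+\xi_i,\tau_i\}$. Hence
$$r_{i+1}^2\le r_i^2+2r_i\xi_i+2\tau_i^2.$$

Let $\nu$ be the number of cycles begun by time $t$, so that $\mathrm E\nu=O(t)$. Cycle $i$ is independent of the pair $(r_i,\mathbf 1\{\nu\ge i\})$, and $r_i\le t$ when $\nu\ge i$. Summing over $i\le\nu$ and taking expectations gives
$$|\mathrm E\xi_1|\ \mathrm E\sum_{i\le\nu}r_i\le\mathrm E[\tau_1^2]\,\mathrm E\nu=O(t).$$
Therefore $\mathrm E\int_0^tR_k\le\mathrm E\sum_{i\le\nu}\tau_i(r_i+\tau_i)=O(t)$.

Now put $\underline X=\min_kX_k$ and $Y_k=X_k-\underline X$, so that $|\dot Y_k|\le2$. Since $W\ge e^{-\beta\underline X}$, a link with a working sensor satisfies $Y_k\rho w_k\le Y_ke^{-\beta Y_k}\le1/\beta$. Also $X_kf_k(X_k)\ge F_k(X_k-1)$. With $C=1+n/\beta$, we obtain
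$$\frac d{dt}\frac12\sum_kX_k^2\le-(1-\eta)\underline X+\sum_kY_k(J_k-F_k)+C\le-\zeta|X|+\sum_kY_k\dot R_k+C.$$
Integration by parts and the bound $\frac12R_k(t)^2\le\int_0^tR_k$ give
$$\int_0^tY_k\dot R_k\le Y_k(t)R_k(t)+2\int_0^tR_k\le\frac12X_k(t)^2+3\int_0^tR_k.$$
Combining the last two displays,
$$\zeta\int_0^t|X|\le\frac12\sum_kX_k(0)^2+Ct+3\sum_k\int_0^tR_k.$$
The expectation of the right side is $O(t)$, and Lemma 1(b) completes the proof. $\square$

### Proof of Lemma 3

For $\eta\le1$ we have $|\dot X_j|\le1$. So, $t$ time units into the probe, $W$ lies between $e^{-\beta t}(1+\Omega)$ and $e^{\beta t}(1+\Omega)$. The duration of the probe is exponential with rate $2\beta$ and is independent of $\Omega$. For an excursion started from $x$, it follows that
$$\frac{\eta\Psi_\eta(x)}{3\beta}\le\mathrm E\int_{\text{excursion}}J_0\le\frac{\eta\Psi_\eta(x)}\beta. \tag{15}$$
Along a fixed mode path, $J_0$ is nondecreasing in $x$ by Lemma 1(a).

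*(a)* In each excursion, $\int J_0$ is at least the value it would have from an empty start. These lower bounds are i.i.d. By (15), their mean exceeds
$$2\delta/\beta=2F_0T\ge F_0(T+\bar\tau).$$
The law of large numbers and Fatou's lemma show that (4) fails for link 0. Thus $\eta$ is unstable, and so is every larger demand.

*(b)* Fix $\eta<F_1$ and start empty in the idle mode. We construct the processes required by Lemma 2. For link 1 take $\phi_1=\eta$. For an auxiliary link $j$ take the indicator that the mode is not idle. Its mean rate is less than $\bar\tau/T<\gamma<F_j$.

For link 0, define $Q$ as follows. It starts at zero and grows at rate 1 during excursions. In the idle mode it falls at rate $\gamma$ until it reaches zero. By (2) and (7),
$$\sum_{j\text{ auxiliary}}(X_j-\bar x_j)_+\le Q.$$

On a clock that runs only in the idle mode, $Q/\gamma$ is the workload of an M/G/1 queue. Its arrival rate is $1/T$, its service times are the excursion lengths divided by $\gamma$, and its load is $\varrho=\bar\tau/(\gamma T)<1$. The service times have finite second moment. Hence the busy period has finite second moment and mean $\bar\tau/(\gamma(1-\varrho))$ [11, Ch. 5].

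The returns of $Q$ to zero therefore divide the mode path into i.i.d. cycles. Their lengths have finite second moment and mean at least $T/(1-\varrho)$. The excursions in a cycle have total mean length $\bar\tau/(1-\varrho)$, so those after the first have total mean length $\bar\tau\varrho/(1-\varrho)$.

The first excursion of a cycle begins with all auxiliary densities at most $\bar x$. On this excursion, define $\phi_0$ as the increasing limit of the blind inflows obtained by starting from $\bar x$ with $x_0=x_1\to\infty$. This limit bounds $J_0$ and depends only on the mode path of the excursion. By (15) and monotone convergence, its expected integral is at most $\delta/(2\beta)$.

Set $\phi_0=1$ on the other excursions and $\phi_0=0$ in the idle mode. Then $\phi_0\ge J_0$ is regenerative, and its mean rate is at most
$$\frac1T\Big(\frac\delta{2\beta}+\bar\tau\varrho\Big)=\frac1T\Big(\frac\delta{2\beta}+\frac{\bar\tau^2}{\gamma T}\Big)<\frac\delta{\beta T}=F_0,$$
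by (8). Lemma 2 gives stability for every $\eta<F_1$. $\square$
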